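# The Price of Confidence in Regularized Least Squares: Smallest Error Bounds and Best Regularization Parameters

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $\mathbf z=(x_i,y_i)_{i=1}^m$ be drawn independently from a probability measure $\rho$ on $X\times\mathbb R$. Regularized least squares approximates the regression function $f_\rho$ by the minimizer $f_{\gamma,\mathbf z}$ of

$$\frac1m\sum_{i=1}^m (f(x_i)-y_i)^2+\gamma\|f\|_K^2$$

over a reproducing kernel Hilbert space (RKHS) $\mathcal H_K$. Cucker and Smale [**5**] constructed a function of $\gamma$ which bounds the error $\int (f_{\gamma,\mathbf z}-f_\rho)^2d\rho_X$ with confidence $1-\delta$, and proposed its minimizer as the best parameter. Later work has improved the bound and, under additional hypotheses, has found the exact size of the *typical* error (see Section 7). But the minimizer of an upper bound need not be the best parameter, and the typical error does not see $\delta$.

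Among all bounds valid with confidence $1-\delta$ there is a smallest one,

$$Q(\gamma)=\min\Big\{\varepsilon \;\Big|\; \operatorname{Prob}\Big\{\int (f_{\gamma,\mathbf z}-f_\rho)^2d\rho_X\le\varepsilon\Big\}\ge1-\delta\Big\}.$$

We ask: *What is $Q(\gamma)$?* and *Which $\gamma$ is best at a given confidence?*

Assume $K(x,x)\le1$, $|y|\le M$ and $0<\delta\le\frac12$, and put

$$t=\ln(1/\delta),\qquad \tau=\frac t{m\gamma}.$$

For a measure $\nu$ on $X$, let $u_\nu$ minimize $\int(f-f_\rho)^2d\nu+\gamma\|f\|_K^2$. Write $D$ for the relative entropy of probability measures. The approximation error $\mathcal A(\gamma)$, the effective dimension $\mathcal N(\gamma)$ and the variance $\mathcal V(\gamma)$ are recalled in Section 2.

**Main Result.** (i) *Let*

$$E(\gamma)=\sup_{D(\nu\|\rho_X)\le t/m}\int(u_\nu-f_\rho)^2d\rho_X+\frac{\mathcal V(\gamma)}m .$$

*For every Mercer kernel, every $\rho$ and every $\gamma\ge144/m$ we have $\big(\sqrt{Q(\gamma)}-\sqrt{E(\gamma)}\big)^2\le C\,\mathcal R(\gamma)$, where $C$ is an absolute constant and*

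$$\mathcal R(\gamma)=(1+\tau)^4\left[\frac{\mathcal A(\gamma)+\gamma M^2}{\sqrt{m\gamma}}+\frac{M^2}m\Big(1+\frac{\ln m}{m\gamma}\Big)\Big(t+\frac{\mathcal N(\gamma)}{m\gamma}\Big)\right].$$

(ii) *Fix $0<\theta<1$ and $R,M>0$. Let $Q^*$ be the supremum of $Q$ over all $X,K,\rho$ with $\|L_K^{-\theta/2}f_\rho\|\le R$. There is a continuous function $\Psi$, depending only on $\theta$ and given by* (12), *such that, as $m\to\infty$ with $t=o(m)$,*

$$\inf_{\gamma>0}Q^*(\gamma)\sim\min_{\gamma>0}E^*(\gamma),\qquad E^*(\gamma)=R^2\gamma^\theta\,\Psi\Big(\frac t{m\gamma}\Big)+\frac{M^2}{4m\gamma}.$$

*The two functions have the same asymptotically optimal parameters. If $t=o(m^{\theta/(1+\theta)})$, these are exactly the parameters*

$$\gamma\sim\gamma^*=\left(\frac{M^2}{\theta^{1+\theta}(2-\theta)^{2-\theta}R^2\,m}\right)^{1/(1+\theta)}.$$

(iii) *Let $C_\theta=\min_{\tau>0}\tau^{-\theta}\Psi(\tau)$, attained at $\tau_\theta$, and let $t\to\infty$, however slowly, with $t=o(m)$. For every $\mathcal C^\infty$ kernel, the choice $\gamma=t/(\tau_\theta m)$ gives*

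$$Q(\gamma)\le(C_\theta+o(1))\,R^2\,(t/m)^\theta,$$

*uniformly over the measures in* (ii). *No smaller constant is valid for all $\mathcal C^\infty$ kernels, whatever the value of $\gamma$.*

Thus $E$ is both an upper and a lower bound, with leading constant one. If $\tau$ is bounded and $m\gamma\ge\ln m$, then $\mathcal R=o(\mathcal A+M^2\mathcal N/m)+O(M^2\gamma)$, and $\gamma=o(\mathcal A(\gamma))$ as $\gamma\to0$ whenever $f_\rho\notin\mathcal H_K$. The confidence enters $E$ in only one way: it allows the input distribution to be changed by $t/m$ in relative entropy.

The hypotheses in (iii) on $K$ and $\rho$ are those of [**5**], where the optimized bound is of order at least $m^{-\theta/(2\theta+4)}$.

## 2. RKHS and Reweighted Problems

Let $X$ be a compact metric space and $K$ a Mercer kernel on $X$. The normalization $K(x,x)\le1$ is obtained by dividing $K$ and $\gamma$ by the same constant, and it gives $\|h\|_\infty\le\|h\|_K$. Write $\mu=\rho_X$ and $K_x=K(x,\cdot)$. Let $\|\cdot\|$ be the norm of $\mathcal L^2(\mu)$ and $L_K$ the integral operator of $K$ on this space. Fix a Borel version of $f_\rho$ bounded by $M$, and let $\sigma^2(x)\le M^2$ be the conditional variance of $y$. The letter $C$ denotes absolute constants, and $A\sim B$ means $A/B\to1$.

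For a finite measure $\nu$ on $X$, let $\|\cdot\|_\nu$ be the norm of $\mathcal L^2(\nu)$ and put

$$T_\nu h=\int h(x)K_x\,d\nu,\qquad |h|_\nu^2=\|h\|_\nu^2+\gamma\|h\|_K^2,\qquad J_\nu(f)=\|f-f_\rho\|_\nu^2+\gamma\|f\|_K^2 .$$

The minimizer $u_\nu$ of $J_\nu$ and the minimum $A_\nu$ satisfy

$$\gamma u_\nu=\int(f_\rho-u_\nu)(x)K_x\,d\nu,\qquad J_\nu(f)=A_\nu+|f-u_\nu|_\nu^2. \tag{1}$$

Hence, for two measures $\nu,\nu'$,

$$(T_\nu+\gamma)(u_\nu-u_{\nu'})=\int(f_\rho-u_{\nu'})(x)K_x\,d(\nu-\nu'). \tag{2}$$

Write $T=T_\mu$ and $f_\gamma=u_\mu$, and define

$$\mathcal A(\gamma)=A_\mu,\qquad \mathcal N(\gamma)=\operatorname{tr}T(T+\gamma)^{-1},\qquad \mathcal V(\gamma)=\int\sigma^2(x)\|(T+\gamma)^{-1}K_x\|^2d\mu .$$

The eigenvalues $\lambda_j$ of $T$ have sum at most 1. Therefore

$$\mathcal N\le\frac1\gamma,\qquad \mathcal V\le M^2\sum_j\frac{\lambda_j^2}{(\lambda_j+\gamma)^2}\le M^2\min\Big\{\mathcal N,\frac1{4\gamma}\Big\}. \tag{3}$$

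We abbreviate

$$n=m\gamma,\qquad a=\mathcal A(\gamma)+\gamma M^2,\qquad r_\gamma=f_\rho-f_\gamma ,$$

and note that $\gamma\|r_\gamma\|_\infty^2\le2a$. Finally, for $\tau\ge0$ let

$$\mathcal F(\tau)=\{u_\nu\mid D(\nu\|\mu)\le\tau\gamma\},\qquad \mathcal B(\gamma,\tau)=\sup_{u\in\mathcal F(\tau)}\|u-f_\rho\|^2,$$

so that $E(\gamma)=\mathcal B(\gamma,t/n)+\mathcal V/m$. If $\nu=w\mu$ is a probability measure, then $D(\nu\|\mu)=\int\chi(w)\,d\mu$, where $\chi(w)=w\ln w-w+1$.

**Lemma 1.** *Let $D(\nu\|\mu)\le\tau\gamma$.*

(i) *For $h\in\mathcal H_K$, $|h|_\mu^2\le2(1+\tau)|h|_\nu^2$.*

(ii) *$A_\nu\le4(1+\tau)a$.*

(iii) *For $0\le\tau'\le\tau$ there is $u'\in\mathcal F(\tau')$ with $|u_\nu-u'|_\mu^2\le C(\tau-\tau')(1+\tau)^3a$.*

*Proof.* Since $(\sqrt w-1)^2\le\chi(w)$, we have $\|\sqrt w-1\|\le\sqrt{\tau\gamma}$. So, for bounded $\varphi$,

$$\big|\,\|\varphi\|_\nu-\|\varphi\|\,\big|\le\sqrt{\tau\gamma}\,\|\varphi\|_\infty. \tag{4}$$

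Taking $\varphi=h$ gives (i). Taking $\varphi=r_\gamma$ gives $J_\nu(f_\gamma)\le4(1+\tau)a$, and hence (ii).

For (iii) we may assume $\tau>0$. Let $h=u_\nu-f_\gamma$. By (2) and the factorization $w-1=(\sqrt w-1)(\sqrt w+1)$,

$$|h|_\nu^2=\int r_\gamma h\,(w-1)\,d\mu\le\|h\|_K\sqrt{\tau\gamma}\,(\|r_\gamma\|_\nu+\|r_\gamma\|)\le C|h|_\nu\sqrt{\tau(1+\tau)a}.$$

Thus $|h|_\mu^2\le C\tau(1+\tau)^2a$. Put $\epsilon=1-\tau'/\tau$ and $\nu'=(1-\epsilon)\nu+\epsilon\mu$. By convexity, $D(\nu'\|\mu)\le\tau'\gamma$. Since $A_{\nu'}\ge(1-\epsilon)A_\nu+\epsilon A_\mu$, (1) gives

$$|u_\nu-u_{\nu'}|_{\nu'}^2=J_{\nu'}(u_\nu)-A_{\nu'}\le\epsilon\,(J_\mu(u_\nu)-A_\mu)=\epsilon|h|_\mu^2 .$$

Apply (i) to $\nu'$. □

## 3. Locating the Noiseless Solution

Let $\hat\mu$ be the empirical measure of $\mathbf x=(x_1,\dots,x_m)$ and let $\hat u=u_{\hat\mu}$. This is the conditional mean of $f_{\gamma,\mathbf z}$ given $\mathbf x$. The next theorem says that, at probability level $e^{-t}$, the possible positions of $\hat u$ are essentially the points of $\mathcal F(t/n)$. It involves no measure of the size of $\mathcal H_K$, and $\mu$ may be any probability measure on $X$.

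**Theorem 1.** *Let $n\ge144$, $t\ge0$, $\tau=t/n$ and $\varrho^2=C(1+\tau)^4a/\sqrt n$, with $C$ large enough.*

(i) *With probability at least $1-e^{-t}/10$, the $|\cdot|_\mu$-distance from $\hat u$ to $\mathcal F(\tau)$ is at most $\varrho$.*

(ii) *For each $u\in\mathcal F(\tau)$, $\operatorname{Prob}\{|\hat u-u|_\mu\le\varrho\}\ge\min\{0.9,\,2e^{-t}\}$.*

The idea is to approximate $\hat u$ by a function $\bar g$ computed from a small part of the sample. The statement that $\bar g$ almost solves the problem posed by the remaining points is a convex condition on their empirical measure. For convex conditions, Sanov's upper bound holds with no error term.

The approximation comes from the Kaczmarz iteration. Given a probability measure $\nu$, draw $\xi_1,\xi_2,\dots$ independently from $\nu$ and set

$$g_0=0,\qquad g_{k+1}=g_k-(g_k-f_\rho)(\xi_{k+1})\,K_{\xi_{k+1}} .$$

Stop at an independent time $N$ with $\operatorname{Prob}\{N=k\}=\gamma(1+\gamma)^{-k-1}$, $k\ge0$. Then $\mathbb EN=1/\gamma$ and $\mathbb EN(N-1)=2/\gamma^2$. Also $\operatorname{Prob}\{N=k\}=\gamma\operatorname{Prob}\{N>k\}$, so every nonnegative sequence $(Z_k)$ independent of $N$ satisfies

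$$\mathbb EZ_N=\gamma\,\mathbb E\sum_{k<N}Z_k. \tag{5}$$

The link between geometric averages of such iterates and regularization is due to Neu and Rosasco [**15**]. We need it in the following form.

**Lemma 2.** *$\mathbb Eg_N=u_\nu$ and $\mathbb E|g_N-u_\nu|_\nu^2\le A_\nu$.*

*Proof.* Let $f\in\mathcal H_K$ and $h_k=g_k-f$. Expanding the square and using $K(x,x)\le1$ gives the classical inequality (cf. [**8**])

$$\|h_{k+1}\|_K^2+h_k(\xi_{k+1})^2\le\|h_k\|_K^2+(f-f_\rho)(\xi_{k+1})^2 .$$

Summing over $k$,

$$\|h_N\|_K^2+\sum_{k<N}h_k(\xi_{k+1})^2\le S_f:=\|f\|_K^2+\sum_{k=1}^N(f-f_\rho)(\xi_k)^2. \tag{6}$$

Multiply by $\gamma$ and take expectations. By (5) and (1),

$$\mathbb E|g_N-f|_\nu^2\le J_\nu(f)=A_\nu+|f-u_\nu|_\nu^2 .$$

The choice $f=u_\nu$ gives the second claim. Moreover, the affine function $f\mapsto|\mathbb Eg_N-f|_\nu^2-|u_\nu-f|_\nu^2$ is bounded above, which forces $\mathbb Eg_N=u_\nu$. □

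We now run the iteration with $\nu=\hat\mu$, taking $\xi_k=x_{i_k}$ with independent uniform indices $i_k\in\{1,\dots,m\}$. The auxiliary randomness $\omega=(N,i_1,i_2,\dots)$ is independent of $\mathbf x$. Lemma 2 controls $g_N$ on the sample, and the next lemma controls it in $\mathcal L^2(\mu)$. For the rest of this section $s=t+4$, so that $1+s/n\le2(1+\tau)$.

**Lemma 3.** *With probability at least $1-2e^{-s}$, the sample $\mathbf x$ satisfies*

$$A_{\hat\mu}\le4(1+\tau)a\qquad\text{and}\qquad\mathbb E_\omega\|g_N-f_\gamma\|^2\le C(1+\tau)^2a .$$

*Proof.* For independent copies $Z_1,\dots,Z_l$ of a variable $Z\in[0,b]$, Chernoff's method gives

$$\operatorname{Prob}\Big\{\sum Z_i>2l\,\mathbb EZ+bv\Big\}\le e^{-v},\qquad \operatorname{Prob}\Big\{\sum Z_i<\frac l2\,\mathbb EZ-bv\Big\}\le e^{-v}. \tag{7}$$

The first inequality, applied to $r_\gamma^2$, shows that $A_{\hat\mu}\le J_{\hat\mu}(f_\gamma)\le4(1+\tau)a$ with probability at least $1-e^{-s}$. Use (6) with $f=f_\gamma$ and write $S=S_{f_\gamma}$. The sum in the definition of $S$ has second moment $\gamma^{-1}\int r_\gamma^4d\hat\mu+2\gamma^{-2}\|r_\gamma\|_{\hat\mu}^4$. So, on the same event,

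$$(\mathbb E_\omega S^2)^{1/2}\le C(1+\tau)a/\gamma .$$

Let $U_k$ be the number of indices not among $i_1,\dots,i_k$, and let $\Lambda_k=m/(U_k+1)$. When $j$ indices are unused, the probability of drawing one of them before stopping is $j/(j+n)$. Hence, for $0\le l\le m$,

$$\operatorname{Prob}\{U_N\le l\}=\prod_{j=l+1}^m\frac j{j+n}\le\prod_{j=l+1}^m\frac j{j+5}\le120\Big(\frac{l+1}m\Big)^5 .$$

It follows that $\mathbb E\Lambda_N^4\le C$.

Let $Y\ge0$ be the least number with $\frac12U_N\|h_N\|^2\le m\|h_N\|_{\hat\mu}^2+Y\|h_N\|_K^2$. Given $\omega$ and the used points, $h_N$ is fixed and the unused points are independent with law $\mu$. So (7) gives $\operatorname{Prob}\{Y>v\}\le e^{-v}$, and $\mathbb E(1+Y)^s\le(1+s)^s$. By Markov's inequality, with probability at least $1-e^{-s}$ in $\mathbf x$,

$$\big(\mathbb E_\omega(1+Y)^4\big)^{1/4}\le\big(\mathbb E_\omega(1+Y)^s\big)^{1/s}\le e(1+s).$$

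Since $\|h_N\|^2\le\|h_N\|_K^2\le S$, the definition of $Y$ yields

$$\|h_N\|^2\le2\Lambda_N\|h_N\|_{\hat\mu}^2+\frac2m\Lambda_N(1+Y)S .$$

The sequence $\Lambda_k$ is nondecreasing, so (5) and (6) give

$$\mathbb E_\omega\Lambda_N\|h_N\|_{\hat\mu}^2=\gamma\,\mathbb E_\omega\sum_{k<N}\Lambda_kh_k(\xi_{k+1})^2\le\gamma\,\mathbb E_\omega\Lambda_NS .$$

By Hölder's inequality, $\mathbb E_\omega\|h_N\|^2\le C(\gamma+s/m)(1+\tau)a/\gamma\le C(1+\tau)^2a$. □

The last ingredient is due to Csiszár [**4**].

**Lemma 4.** *Let $\mathcal C$ be a set of probability measures defined by countably many inequalities $\int\varphi_jd\nu\le c_j$, with $\varphi_j$ bounded and Borel. Suppose the empirical measure of $l$ independent points of law $\mu$ lies in $\mathcal C$ with probability $p>0$. Then some $\nu\in\mathcal C$ has $D(\nu\|\mu)\le l^{-1}\ln(1/p)$.*

*Proof.* Let $P$ be $\mu^l$ conditioned on this event. Its marginals all equal the $P$-mean $\nu$ of the empirical measure, and $\nu\in\mathcal C$. By superadditivity, $lD(\nu\|\mu)\le D(P\|\mu^l)=\ln(1/p)$. □

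*Proof of Theorem 1.* (i) Make $q=\lfloor\sqrt n\rfloor$ independent runs on the same sample. Let $\bar g$ be the average of their outputs, and let $\omega$ now denote the randomness of all the runs. Let $I$ be the set of indices used by no run, and put

$$l=|I|,\qquad \pi=\frac1m\sum_{i\in I}\delta_{x_i}.$$

Each index is used with the same probability $\alpha\le q/n\le n^{-1/2}$. Each pair of distinct indices is used with the same probability $\beta\le\alpha$.

Fix $\mathbf x$ as in Lemma 3. The outputs are independent with mean $\hat u$, and $\pi\le\hat\mu$. So Lemmas 2 and 3 give

$$\mathbb E_\omega|\bar g-\hat u|_\mu^2\le\frac{C(1+\tau)^2a}{\sqrt n},\qquad \mathbb E_\omega J_\pi(\bar g)\le\mathbb E_\omega J_{\hat\mu}(\bar g)\le\Big(1+\frac1q\Big)A_{\hat\mu}.$$

Next we bound $A_\pi$ from below. Let $\hat r=f_\rho-\hat u$ and $v=\frac1m\sum_{i\notin I}\hat r(x_i)K_{x_i}$. By (2), $(T_\pi+\gamma)(\hat u-u_\pi)=v$. Hence, by (1),

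$$A_\pi\ge J_\pi(\hat u)-\|v\|_K^2/\gamma .$$

We have $\mathbb E_\omega J_\pi(\hat u)\ge(1-\alpha)A_{\hat\mu}$. Using (1) again,

$$\mathbb E_\omega\|v\|_K^2=\beta\gamma^2\|\hat u\|_K^2+\frac{\alpha-\beta}{m^2}\sum_i\hat r(x_i)^2K(x_i,x_i)\le\alpha\gamma A_{\hat\mu}.$$

Thus $\mathbb E_\omega A_\pi\ge(1-2\alpha)A_{\hat\mu}$, and the nonnegative variable $J_\pi(\bar g)-A_\pi$ has mean at most $4A_{\hat\mu}/\sqrt n$. By Markov's inequality, with probability at least $\frac12$ in $\omega$,

$$1-\frac lm\le\frac6{\sqrt n}\le\frac12,\qquad|\bar g-\hat u|_\mu^2\le\frac{C(1+\tau)^2a}{\sqrt n},\qquad J_\pi(\bar g)-A_\pi\le\eta:=\frac{96(1+\tau)a}{\sqrt n}. \tag{8}$$

Now condition instead on $\omega$, with $l\ge1$, and on the used points. This fixes $\bar g$. The last inequality in (8) says that the empirical measure of the unused points lies in

$$\mathcal C=\{\nu\mid J_{(l/m)\nu}(\bar g)\le J_{(l/m)\nu}(f)+\eta\ \text{ for all }f\in\mathcal H_K\}.$$

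As $\mathcal H_K$ is separable, $\mathcal C$ has the form required in Lemma 4. Let $p$ be the conditional probability of this inequality. The event that it holds while $p<e^{-s}$ has probability at most $e^{-s}$ in $(\mathbf x,\omega)$. Outside a set of samples of probability at most $2e^{-s}$, this event therefore has probability less than $\frac12$ in $\omega$.

So, outside a set of samples of probability at most $4e^{-s}\le e^{-t}/10$, there is an $\omega$ for which (8) holds and $p\ge e^{-s}$. Lemma 4 then provides $\nu\in\mathcal C$ with

$$D(\nu\|\mu)\le\frac sl\le\Big(1+\frac{12}{\sqrt n}\Big)\frac sm\le\Big(\tau+\frac{C(1+\tau)}{\sqrt n}\Big)\gamma .$$

Taking $f=u_\nu$ in the definition of $\mathcal C$ gives $J_\nu(\bar g)\le\frac ml(A_\nu+\eta)$. By (1) and Lemma 1(ii), $|\bar g-u_\nu|_\nu^2\le C(1+\tau)a/\sqrt n$. Lemma 1(i) and (8) now give $|\hat u-u_\nu|_\mu^2\le C(1+\tau)^2a/\sqrt n$. Finally, by Lemma 1(iii), the squared distance from $u_\nu$ to $\mathcal F(\tau)$ is at most $C(1+\tau)^4a/\sqrt n$.

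(ii) Let $t'=\max\{0,(1-n^{-1/2})t-2\}$. By Lemma 1(iii) there is $\nu$ with

$$mD(\nu\|\mu)\le t',\qquad |u-u_\nu|_\mu^2\le C(1+\tau)^4a/\sqrt n .$$

Apply part (i) with $\nu$ in place of $\mu$ and $\sqrt n$ in place of $t$, followed by Lemma 1(iii) with $\tau'=0$. We find that

$$\Omega=\{\mathbf x\mid |\hat u-u_\nu|_\nu^2\le C(A_\nu+\gamma M^2)/\sqrt n\}$$

has $\nu^m(\Omega)\ge1-n^{-1/2}>0.9$. By Lemma 1(i) and (ii), $|\hat u-u|_\mu\le\varrho$ on $\Omega$.

If $t'=0$, then $\nu=\mu$ and we are done. Otherwise, monotonicity of relative entropy under the partition $\{\Omega,\Omega^c\}$ gives

$$\nu^m(\Omega)\ln\frac1{\mu^m(\Omega)}\le mD(\nu\|\mu)+\ln2\le(1-n^{-1/2})(t-1).$$

Hence $\mu^m(\Omega)\ge e^{1-t}$. □

## 4. Estimating the Error

We now restore the noise in the outputs.

**Theorem 2.** *If $n\ge144$ and $\delta\le\frac12$, then $\big(\sqrt{Q(\gamma)}-\sqrt{E(\gamma)}\big)^2\le C\mathcal R(\gamma)$.*

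Write $Z=\|f_{\gamma,\mathbf z}-f_\rho\|$ and $\Phi(u)=(\|u-f_\rho\|^2+\mathcal V/m)^{1/2}$. The effect of the noise is described by the next result.

**Proposition 1.** *Under the same hypotheses, with probability at least $1-\delta/10$,*

$$(Z-\Phi(\hat u))^2\le C(1+\tau)^2\frac{M^2}m\Big(1+\frac{\ln m}n\Big)\Big(t+\frac{\mathcal N}n\Big).$$

*Proof of Theorem 2.* The function $\Phi$ is 1-Lipschitz for $|\cdot|_\mu$, and its supremum over $\mathcal F(\tau)$ is $\sqrt E$. By Theorem 1(i) and Proposition 1, $Z\le\sqrt E+C\sqrt{\mathcal R}$ with probability at least $1-\delta/5$. This is the upper bound.

For $u\in\mathcal F(\tau)$, Theorem 1(ii) and Proposition 1 give $Z\ge\Phi(u)-C\sqrt{\mathcal R}$ with probability at least $\min\{0.9,2\delta\}-\delta/10>\delta$. Hence $\sqrt Q\ge\Phi(u)-C\sqrt{\mathcal R}$. Take the supremum over $u$. □

To prove Proposition 1 we use three known inequalities.

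(a) [**19**, Theorem 7.7.1]. Let $H_i$ be independent centered symmetric random matrices with $\|H_i\|\le b$ and $\sum\mathbb EH_i^2\preceq V$. For $v\ge\|V\|^{1/2}+b/3$,

$$\operatorname{Prob}\Big\{\lambda_{\max}\Big(\sum H_i\Big)>v\Big\}\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{v^2/2}{\|V\|+bv/3}\Big).$$

This extends to Hilbert–Schmidt operators by finite-dimensional compression.

(b) A consequence of [**1**]. Let $\zeta_i$ be independent copies of a centered vector $\zeta$ in a separable Hilbert space. Suppose $\|\zeta\|\le b$ and $\mathbb E\langle\zeta,h\rangle^2\le v$ for all unit $h$. With probability at least $1-e^{-s}$,

$$\Big\|\frac1m\sum\zeta_i\Big\|^2\le C\Big(\frac{\mathbb E\|\zeta\|^2}m+\frac{vs}m+\frac{b^2s^2}{m^2}\Big).$$

(c) [**18**, Theorem 6.6]. A convex $\ell$-Lipschitz function of independent variables in $[-M,M]$ deviates from its median by more than $v$ with probability at most $4\exp(-v^2/(16M^2\ell^2))$.

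*Proof of Proposition 1.* Let $s=t+5\le Ct$ and $\hat T=T_{\hat\mu}$. We shall exclude events of total probability at most $8e^{-s}\le\delta/10$.

First we compare $\hat T$ with $T$. Let $\gamma'=\gamma+C(s+\ln m)/m$ and $b=1/(m\gamma')\le1/144$. Apply (a) with $v=\frac12$ to

$$H_i=\frac1m(T+\gamma')^{-1/2}(T-K_{x_i}\otimes K_{x_i})(T+\gamma')^{-1/2}.$$

We may take $V=b\,(T(T+\gamma')^{-1}+P)$, where $P$ is a projection of rank one. Then $b\le\|V\|\le2b$ and $\operatorname{tr}V\le b(m+1)$. So, with probability at least $1-e^{-s}$, we have $T+\gamma'\preceq2(\hat T+\gamma')$, and therefore

$$T+\gamma\preceq\kappa(\hat T+\gamma),\qquad\kappa=\frac{2\gamma'}\gamma\le C(1+\tau)\Big(1+\frac{\ln m}n\Big). \tag{9}$$

Next let $\phi_x=(T+\gamma)^{-1/2}K_x$, so that $\|\phi_x\|_K^2\le1/\gamma$. Put

$$B=\int\phi_x\otimes\phi_x\,d\mu\preceq\mathrm{Id},\qquad \hat B=\int\phi_x\otimes\phi_x\,d\hat\mu,\qquad \Delta=B-\hat B .$$

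We have $\mathbb E\|\phi_x\|_K^4\le\mathcal N/\gamma$. For $\|H\|_{\rm HS}=1$ we also have $\mathbb E\langle\phi_x,H\phi_x\rangle_K^2\le\gamma^{-1}\operatorname{tr}(HBH^*)\le1/\gamma$. By (b), with probability at least $1-e^{-s}$,

$$\|\Delta\|_{\rm HS}^2\le C\Big(\frac{\mathcal N}n+\frac sn+\frac{s^2}{n^2}\Big)\le C(1+\tau)\Big(t+\frac{\mathcal N}n\Big). \tag{10}$$

Define

$$\tilde{\mathcal V}=\int\sigma^2(x)\|(T+\gamma)^{-1}K_x\|^2d\hat\mu,\qquad\hat{\mathcal V}=\int\sigma^2(x)\|(\hat T+\gamma)^{-1}K_x\|^2d\hat\mu .$$

The first integrand lies in $[0,M^2/\gamma]$ and has mean $\mathcal V$. Bernstein's inequality gives $(\tilde{\mathcal V}^{1/2}-\mathcal V^{1/2})^2\le CM^2s/n$ with probability at least $1-2e^{-s}$.

The operator $G=\mathrm{Id}-\Delta=(T+\gamma)^{-1/2}(\hat T+\gamma)(T+\gamma)^{-1/2}$ satisfies $\hat B\preceq G$ and, by (9), $G^{-1}\preceq\kappa\,\mathrm{Id}$. Moreover,

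$$\|(\hat T+\gamma)^{-1}K_x-(T+\gamma)^{-1}K_x\|\le\|\Delta G^{-1}\phi_x\|_K .$$

Hence

$$(\hat{\mathcal V}^{1/2}-\tilde{\mathcal V}^{1/2})^2\le M^2\operatorname{tr}(\Delta G^{-1}\hat BG^{-1}\Delta)\le M^2\kappa\|\Delta\|_{\rm HS}^2. \tag{11}$$

Finally, fix $\mathbf x$ satisfying these estimates. Since $f_{\gamma,\mathbf z}=\frac1m\sum y_i(\hat T+\gamma)^{-1}K_{x_i}$, the function $Z$ is convex in the outputs, and

$$\mathbb E(Z^2\mid\mathbf x)=\|\hat u-f_\rho\|^2+\hat{\mathcal V}/m .$$

A change $v\in\mathbb R^m$ of the outputs changes $f_{\gamma,\mathbf z}$ by a function $h$ with $|h|_{\hat\mu}^2=\frac1m\sum v_ih(x_i)\le|v|\,|h|_{\hat\mu}/\sqrt m$. By (9), $Z$ is therefore $\sqrt{\kappa/m}$-Lipschitz. Now (c), and its integrated form, give

$$\big(Z-\mathbb E(Z^2\mid\mathbf x)^{1/2}\big)^2\le CM^2\kappa s/m$$

with conditional probability at least $1-4e^{-s}$. Together with (11), this yields $(Z-\Phi(\hat u))^2\le CM^2\kappa(s+\|\Delta\|_{\rm HS}^2)/m$. Insert (9) and (10). □

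## 5. Finding the Worst Case

Fix $0<\theta<1$ and $R,M>0$. For a positive operator $L$, write $[F]_L=\min\{|g|\mid L^{\theta/2}g=F\}$, with value $\infty$ if there is no such $g$. Let $\mathcal P$ be the class of triples $(X,K,\rho)$ as in Section 2 with $[f_\rho]_{L_K}\le R$, so that $Q^*=\sup_{\mathcal P}Q$. On $\mathcal P$ the spectral theorem gives

$$\mathcal A(\gamma)\le R^2\gamma^\theta,\qquad\|r_\gamma\|^2\le c_\theta R^2\gamma^\theta,\qquad c_\theta=\max_{s>0}\frac{s^\theta}{(1+s)^2}=\frac{\theta^\theta(2-\theta)^{2-\theta}}4 .$$

Define

$$\Psi(\tau)=\sup\Big\{|(\mathrm{Id}+LW)^{-1}F|^2\;\Big|\;[F]_L\le1,\ \ WF=F,\ \ \sum_jL_{jj}\,\chi(w_j)\le\tau\Big\}. \tag{12}$$

Here $L$ is a positive semidefinite matrix of any size $d$, $W=\operatorname{diag}(w_1,\dots,w_d)$ has nonnegative entries, and $F\in\mathbb R^d$. The condition $WF=F$ says that only points at which the target vanishes are reweighted.

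If $\tau=0$ then $LW=L$, so $\Psi(0)=c_\theta$. For $q>0$, the choice

$$L=\begin{pmatrix}\tau&\sqrt{q\tau}\\ \sqrt{q\tau}&2q\end{pmatrix}\succeq\begin{pmatrix}0&0\\0&q\end{pmatrix},\qquad W=\operatorname{diag}(0,1),\qquad F=(0,q^{\theta/2})$$

is admissible, by (14) below. Its value is $q^\theta(1+q\tau)/(1+2q)^2$. Taking $q=1$ and $q=\tau$ gives

$$\Psi(\tau)\ge\max\{(1+\tau)/9,\ \tau^\theta/5\}. \tag{13}$$

**Theorem 3.** *Let $m\to\infty$ and $\gamma\to0$, with $m\gamma\ge\ln m$, $\delta\le\frac12$ and $\tau$ bounded. Then $Q^*(\gamma)\sim E^*(\gamma)$.*

The main step is deterministic.

**Proposition 2.** *The function $\Psi$ is finite and continuous. As $\gamma\to0$,*

$$b_\gamma(\tau):=\sup_{\mathcal P}\frac{\mathcal B(\gamma,\tau)}{R^2\gamma^\theta}\longrightarrow\Psi(\tau),$$

*uniformly for $\tau$ in bounded sets.*

*Proof.* We use the spectral identity

$$[F]_L^2=\frac{\sin\pi\theta}\pi\int_0^\infty s^{-\theta}\langle F,(L+s)^{-1}F\rangle\,ds. \tag{14}$$

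It shows that $[F]_L$ decreases as $L$ increases. Since $\mathcal A(s)=s\langle f_\rho,(L_K+s)^{-1}f_\rho\rangle$, it also shows that $[f_\rho]_{L_K}$ is monotone in the function $\mathcal A$. We take $\gamma$ so small that $a\le2R^2\gamma^\theta$ on $\mathcal P$.

Suppose $\mu$ consists of finitely many atoms $x_j$ with masses $p_j$, and put

$$L_{ij}=\frac{\sqrt{p_ip_j}\,K(x_i,x_j)}\gamma,\qquad F_j=\frac{\sqrt{p_j}\,f_\rho(x_j)}{R\gamma^{\theta/2}}.$$

The condition $[f_\rho]_{L_K}\le R$ becomes $[F]_L\le1$. For $\nu=w\mu$, let $r$ be the vector obtained from $f_\rho-u_\nu$ as $F$ is from $f_\rho$. By (1), $F-r=LWr$. Thus

$$\|u_\nu-f_\rho\|^2=R^2\gamma^\theta|r|^2,\qquad r=(\mathrm{Id}+LW)^{-1}F. \tag{15}$$

*Lower bound.* Let $(L,W,F)$ be admissible for $\Psi(\tau)$ and let $\tau'>\tau$. Add a small multiple of $\mathrm{Id}$ to $L$. This changes the value arbitrarily little and keeps $\sum L_{jj}\chi(w_j)<\tau'$. We may then write $L_{ij}=\langle v_i,v_j\rangle$ for a basis $(v_j)$ of $\mathbb R^d$.

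Take the linear kernel on the unit ball of $\mathbb R^d$. Let $p_j=\gamma L_{jj}$ if $w_j\ne1$, and $p_j=\gamma^{\theta/2}$ otherwise. Let $\rho$ give mass $p_j$ to the pair

$$x_j=\sqrt{\gamma/p_j}\;v_j,\qquad y_j=R\gamma^{\theta/2}F_j/\sqrt{p_j}, \tag{16}$$

and the remaining mass $p_0$ to $(0,0)$. Since $F_j=0$ when $w_j\ne1$, this problem lies in $\mathcal P$ for small $\gamma$.

Let $\nu$ give mass $w_jp_j$ to $x_j$ and the rest to the origin. The mass of the origin changes by $O(\gamma)$. As long as $p_0\ge\gamma^{\theta/2}$, it contributes $O(\gamma^2/p_0)=o(\gamma)$ to $\int\chi(w)d\mu$. So $D(\nu\|\mu)\le\tau'\gamma$ for small $\gamma$, and (15) gives

$$\liminf_{\gamma\to0}b_\gamma(\tau')\ge\Psi(\tau)\qquad(\tau'>\tau). \tag{17}$$

*Upper bound.* Take a problem in $\mathcal P$ and $\nu=w\mu$ with $D(\nu\|\mu)\le\tau\gamma$. We modify it in three steps.

First, we may assume that $X$ is finite. Indeed, let $\Pi$ be the conditional expectation for a finite partition of $X$. Regard the cells of positive mass as points, and replace $x\mapsto K_x$, $f_\rho$ and $w$ by their averages over the cells. The new RKHS is $\Pi\mathcal H_K$ with the quotient norm. The bounds on $K$ and $f_\rho$ persist, and neither the entropy nor the function $\mathcal A$ increases. So the new problem lies in $\mathcal P$. Its minimizer is $\Pi\tilde u$, where

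$$\tilde u=\Big(\int\Pi w\;\Pi K_x\otimes\Pi K_x\,d\mu+\gamma\Big)^{-1}\int\Pi w\;\Pi f_\rho\;\Pi K_x\,d\mu .$$

Along increasing partitions which generate the Borel sets, martingale convergence gives $\tilde u\to u_\nu$ in $\mathcal H_K$. Hence the errors converge.

Second, fix $0<\eta<\frac12$ and replace $w_j$ by 1 whenever $|w_j-1|\le\eta$. The resulting finite measure $\nu'=w'\mu$ satisfies $|w-w'|\le\eta w'$ and $w'\le2w$, so $A_{\nu'}\le2A_\nu$. By (2), $h=u_\nu-u_{\nu'}$ satisfies

$$|h|_\nu^2\le\eta\sqrt{A_{\nu'}}\,\|h\|_{\nu'}\le2\eta\sqrt{A_\nu}\,|h|_\nu .$$

By Lemma 1, the vector $r$ in (15) changes by at most $C(1+\tau)\eta$. From now on $W$ and $r$ refer to $\nu'$, and the constants in $O(\cdot)$ depend only on $\tau$ and $\eta$.

Third, we make $F$ vanish on $H=\{j\mid w_j\ne1\}$. For $j\in H$ we have $1+w_j=O(\chi(w_j))$. Therefore

$$\sum_{j\in H}\frac{p_j}\gamma\chi(w_j)\le\tau,\qquad\sum_{j\in H}\frac{p_j}\gamma(1+w_j)=O(1),\qquad\sum_jw_jr_j^2\le\frac{A_{\nu'}}{R^2\gamma^\theta}=O(1).$$

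Also $L_{jj}\le p_j/\gamma$ and $F_j^2\le\epsilon^4p_j/\gamma$, where $\epsilon^4=M^2\gamma^{1-\theta}/R^2\to0$. Let $F_H$ be the part of $F$ supported on $H$. Then $|F_H|=O(\epsilon^2)$ and, by Cauchy–Schwarz, $\langle F_H,Wr\rangle=O(\epsilon^2)$.

Add one coordinate and put

$$v=(F_H/\epsilon,\,1),\qquad L'=(L\oplus1)+vv^{\rm T},\qquad W'=W\oplus1,\qquad r'=(r,r_0),$$

where $r_0=-\epsilon-\langle F_H,Wr\rangle/\epsilon=O(\epsilon)$. Then $\langle v,W'r'\rangle=-\epsilon$, and so

$$F':=(\mathrm{Id}+L'W')r'=(F,2r_0)-\epsilon v=(F-F_H,\ 2r_0-\epsilon).$$

Thus $W'F'=F'$. Furthermore, $L'_{jj}\le(1+\epsilon^2)p_j/\gamma$ for $j\in H$, and

$$[F']_{L'}\le[(F,2r_0)]_{L\oplus1}+\epsilon[v]_{vv^{\rm T}}\le\sqrt{1+4r_0^2}+\epsilon|v|^{1-\theta}=1+O(\epsilon).$$

Hence $|r|^2\le|r'|^2\le(1+O(\epsilon))\,\Psi((1+\epsilon^2)\tau)$. Letting $\gamma\to0$ and then $\eta\to0$, we obtain

$$\limsup_{\gamma\to0}b_\gamma(\tau)\le\Psi(\tau')\qquad(\tau'>\tau). \tag{18}$$

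*Conclusion.* We have $b_\gamma(0)\le c_\theta$. By Lemma 1(iii), the functions $b_\gamma$ are therefore bounded and equicontinuous on bounded sets. Let $b$ be a locally uniform limit along a sequence $\gamma\to0$. It is continuous, so (17) gives $b\ge\Psi$ and (18) gives $b\le\Psi$ on $(0,\infty)$. Also $b(0)\le c_\theta=\Psi(0)$. Hence $b=\Psi$. □

*Proof of Theorem 3.* By (3), $\mathcal R=o(\gamma^\theta+1/n)=o(E^*)$ uniformly on $\mathcal P$. Theorem 2, Proposition 2 and (3) then give $Q^*\le(1+o(1))E^*$.

For the converse we may assume $\tau\to\tau_0$. Given $\varepsilon>0$, take the example (16) for a nearly optimal triple at $\tau_0$, with $\tau'$ close to $\tau_0$. Enlarge the dimension, and move mass $\gamma$ from the origin to each of $k$ new orthonormal vectors. At these points let $y=\pm M$ with equal probabilities. Choose $k$ maximal subject to $p_0\ge\gamma^{\theta/2}$, so that $k\sim1/\gamma$.

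The new problem lies in $\mathcal P$ and has $\mathcal V=kM^2/4$. Leaving the new atoms unweighted and using Lemma 1(iii), we get $\mathcal B(\gamma,\tau)\ge(\Psi(\tau_0)-\varepsilon)R^2\gamma^\theta$ for large $m$. Apply the lower bound of Theorem 2 and let $\varepsilon\to0$. □

## 6. Choosing the Best $\gamma$

In this section $m\to\infty$, and $\delta\le\frac12$ may depend on $m$, with $t=o(m)$. A sequence $\gamma_m$ is *asymptotically optimal* for $Q^*$ if $Q^*(\gamma_m)\sim\inf_{\gamma>0}Q^*(\gamma)$, and likewise for $E^*$.

By (13), $\tau^{-\theta}\Psi(\tau)$ tends to infinity at both ends of $(0,\infty)$. Its minimum $C_\theta\ge\frac15$ is therefore attained on a nonempty compact set $\mathcal T_\theta$.

**Theorem 4.** *We have $\inf Q^*\sim\min E^*$, and the two functions have the same asymptotically optimal sequences. In particular:*

(i) *If $t=o(m^{\theta/(1+\theta)})$, then $\inf Q^*\sim(1+\theta)c_\theta R^2(\gamma^*)^\theta$, and $\gamma_m$ is asymptotically optimal if and only if $\gamma_m\sim\gamma^*$.*

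(ii) *If $t/m^{\theta/(1+\theta)}\to\infty$, then $\inf Q^*\sim C_\theta R^2(t/m)^\theta$, and $\gamma_m$ is asymptotically optimal if and only if the distance from $t/(m\gamma_m)$ to $\mathcal T_\theta$ tends to $0$.*

We must exclude the parameters not covered by Theorem 3. Let $Q_K^*$ be the supremum of $Q$ over the members of $\mathcal P$ with a given kernel $K$.

**Lemma 5.** *Let $K$ be the linear kernel on the unit ball of $\mathbb R^d$, $d\ge2$. Let $t\le m$ and $c=\min\{R,M\}$. Then $Q_K^*(\gamma)\ge c^2\gamma^\theta(1+\tau)/18$ for $\gamma\le\frac12$, and $Q_K^*(\gamma)\ge c^2/36$ for $\gamma>\frac12$.*

*Proof.* Let $\bar\gamma=\min\{\gamma,\frac12\}$ and $p=t/(2m)$. Give mass $p$ to the input $(1,0)$, with output $0$. Give mass $1-p$ to the input $x'=\sqrt{\bar\gamma}\,(1,1)$, with output $y'=c\bar\gamma^{\theta/2}$. Then $f_\rho$ is a linear function with $\|f_\rho\|_K=y'/\sqrt{\bar\gamma}$. By Hölder's inequality, $[f_\rho]_{L_K}\le\|f_\rho\|^{1-\theta}\|f_\rho\|_K^\theta\le c$.

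With probability $(1-p)^m>e^{-2pm}=\delta$, every sample point equals $x'$. In that case $f_{\gamma,\mathbf z}=y'\langle x',\cdot\rangle/(2\bar\gamma+\gamma)$. This function differs from $f_\rho$ by at least $y'/3$ at $x'$. If $\gamma\le\frac12$, it also differs by $y'/(3\sqrt\gamma)$ at $(1,0)$. □

*Proof of Theorem 4.* Let $\gamma_0=\max\{t/m,\ m^{-1/(1+\theta)}\}$, so that $E^*(\gamma_0)$ has order $\gamma_0^\theta$. For each fixed $k>1$, Theorem 3 gives $Q^*\sim E^*$ uniformly on the window $\gamma_0/k\le\gamma\le k\gamma_0$.

We claim that, outside this window and for large $m$, both functions exceed $c'k^{\min\{\theta,1-\theta\}}\gamma_0^\theta$, with $c'>0$ independent of $k$. For $E^*$ this follows from (13). For $Q^*$ it follows from Lemma 5, except when $\gamma_0=m^{-1/(1+\theta)}$ and $\gamma<\gamma_1:=\gamma_0/k$.

In that case take $\lfloor1/\gamma_1\rfloor$ orthonormal inputs, each with mass $\gamma_1$ and outputs $\pm M$ with equal probabilities, and put the remaining mass at $(0,0)$. Then $f_\rho=0$. At an input sampled $j$ times, $f_{\gamma,\mathbf z}$ is the sum of the observed outputs divided by $j+m\gamma$. So the error is nonincreasing in $\gamma$ for every sample. By Theorem 2,

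$$Q^*(\gamma)\ge Q(\gamma_1)\sim\frac{M^2}{4m\gamma_1}=\frac{kM^2\gamma_0^\theta}4 ,$$

which proves the claim.

Thus an asymptotically optimal sequence for either function stays in some window, and the first assertion follows.

In case (i), $\tau\to0$ on every window, so $E^*\sim c_\theta R^2\gamma^\theta+M^2/(4m\gamma)$ there. At $\gamma=s\gamma^*$ this expression equals $c_\theta R^2(\gamma^*)^\theta(s^\theta+\theta/s)$, whose only minimizer is $s=1$.

In case (ii), $1/(m\gamma)=o(\gamma^\theta)$ on every window, so $E^*\sim R^2(t/m)^\theta\,\tau^{-\theta}\Psi(\tau)$ there. □

For smooth kernels, the constant $C_\theta$ takes over as soon as $\delta\to0$. By a $\mathcal C^\infty$ kernel we mean one on a compact Euclidean domain with smooth boundary.

**Theorem 5.** *Let $t\to\infty$, $t=o(m)$ and $\tau_\theta\in\mathcal T_\theta$. For every $\mathcal C^\infty$ kernel,*

$$Q_K^*\Big(\frac t{\tau_\theta m}\Big)\le(C_\theta+o(1))R^2(t/m)^\theta .$$

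*For every $\varepsilon>0$ there is a $\mathcal C^\infty$ kernel with $\inf_{\gamma>0}Q_K^*(\gamma)\ge(C_\theta-\varepsilon)R^2(t/m)^\theta$ for all large $m$.*

*Proof.* Let $p=(1-\theta)/2$. By [**6**, Chapter I, Section 6], the unit ball of $\mathcal H_K$ can be covered by $\exp(O(\eta^{-2p}))$ balls of radius $\eta$ in the supremum norm. Its image in $\mathcal L^2(\mu)$ contains a $j$-dimensional ball of radius $\sqrt{\lambda_j}$, which needs at least $2^j$ balls of half that radius. Hence $\lambda_j=O(j^{-1/p})$ and $\mathcal N(\gamma)=O(\gamma^{-p})$, uniformly in $\mu$.

Now let $\gamma\to0$ and $n\to\infty$ with $\tau$ bounded. Then $\gamma\ge1/m$ eventually and, uniformly over the measures considered,

$$\frac{\mathcal V}m+\mathcal R=O\Big(\frac{\gamma^\theta}{\sqrt n}+\gamma+m^{p-1}\ln m\Big)=o(\gamma^\theta). \tag{19}$$

Theorem 2 and Proposition 2 give the first assertion.

For the second, use linear kernels. By Lemma 5, only values of $\tau$ in a fixed compact subinterval of $(0,\infty)$ need to be considered. By Lemma 1(iii) and the continuity of $\Psi$, finitely many of the examples (16) suffice to obtain

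$$\mathcal B(\gamma,\tau)\ge(\Psi(\tau)-\tfrac\varepsilon2\tau^\theta)R^2\gamma^\theta$$

at every $\tau$ in this interval, for all small $\gamma$. They all fit in the unit ball of one space $\mathbb R^d$. Apply Theorem 2 and (19). □

*Proof of the Main Result.* Parts (i), (ii) and (iii) follow from Theorems 2, 4 and 5, respectively. □

The formula for $E$ is also exact for individual measures.

**Corollary 1.** *Fix $K$ and $\rho$ such that $\|f_\gamma-f_\rho\|^2$ has exact order $\gamma^\theta$ as $\gamma\to0$, for some $0<\theta<1$. Let $\gamma\to0$ and $m\gamma\to\infty$ with $\tau$ bounded. If $K$ is $\mathcal C^\infty$, or if $m^2\gamma^{2+\theta}\to\infty$, then $Q(\gamma)\sim E(\gamma)$.*

*Proof.* By the spectral theorem, $\mathcal A(\gamma)=\gamma\int_\gamma^\infty\|f_s-f_\rho\|^2s^{-2}ds=O(\gamma^\theta)$. So $\mathcal R=o(\gamma^\theta)$, as in (19) in the first case and by (3) in the second. Since $E(\gamma)\ge\|f_\gamma-f_\rho\|^2$, Theorem 2 gives the claim. □

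## 7. Final Remarks

(1) The rate in [**5**] has been improved many times. See Smale and Zhou [**16**], Caponnetto and De Vito [**2**], and Hsu, Kakade and Zhang [**9**]. For $f_\rho\notin\mathcal H_K$, see also Lin, Rudi, Rosasco and Cevher [**11**], Fischer and Steinwart [**7**], and Zhang, Li, Lu and Lin [**21**]. Steinwart, Hush and Scovel [**17**] treat the clipped estimator. These papers give upper bounds in which $\delta$ enters through powers of $\ln(1/\delta)$, and their optimality statements concern rates in $m$. Mourtada and Rosasco [**14**] obtain dimension-free bounds down to $\gamma$ of order $1/m$, in expectation. The exponents $\theta/(1+\theta)$ and $\theta$ already occur in this literature. What is added here is the two-sided formula with leading constant one, the exact dependence on $\delta$, and the resulting best parameters.

(2) The closest results with leading constant one concern the typical error. Li, Gan, Shi and Lin [**10**] identify it with bias plus variance, assuming power-law eigenvalues and a regularity condition on the eigenfunctions. Their formula corresponds to $E$ at $\tau=0$. Cheng and Montanari [**3**] and Misiakiewicz and Saeed [**13**] obtain deterministic equivalents, including for smaller $\gamma$ than ours, under concentration hypotheses on the features. Zhu and Lu [**22**] study large deviations of the risk for design matrices with independent entries, in dimension proportional to $m$. Theorem 2 assumes only that the kernel and the outputs are bounded.

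(3) For fixed $\gamma$ and $t$ proportional to $m$, Sanov's theorem leads one to expect an entropy ball. Such balls appear for the same reason in distributionally robust optimization [**20**]. Theorem 1 shows that the description remains valid when $\gamma\to0$ and $t$ grows arbitrarily slowly, however many directions of $\mathcal H_K$ are relevant. Besides [**4**] and [**15**], its proof borrows the idea of sample compression from Littlestone and Warmuth [**12**], and Maurey's device of replacing a mean by an average of a few random terms.

(4) Some questions remain open. We have no closed form for $\Psi$, and we have proved asymptotic uniqueness of the best parameter only for $t=o(m^{\theta/(1+\theta)})$. We have not determined the exact constant when $m\gamma$ stays bounded, which is the relevant range for a smooth kernel at fixed $\delta$. When $f_\rho\in\mathcal H_K$, Theorem 2 holds but its remainder need not be negligible. Finally, our optimality statements concern values of $\gamma$ chosen independently of the sample.
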